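# The Complexity of Minimum Bregman Information Matrix Approximation with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman co-clustering reconstructs a matrix from summary statistics by solving a convex problem, the *minimum Bregman information* (MBI) problem. For complete matrices, its most widely used cases have closed form solutions. We show that missing values allow this problem to simulate arbitrary arithmetic. For every non-quadratic, four times continuously differentiable Bregman generator, and every co-clustering basis other than block averages, deciding which of two reconstructed entries is larger is PosSLP-hard. That is, it is at least as hard as finding the sign of an integer given by an arithmetic circuit. Two distinct data values suffice, and the excluded cases (quadratic generators and block averages) take polynomial time. For I-divergence and four of the six bases, the problem is equivalent to PosSLP. The lower bound also applies to Sinkhorn limits of 0/1 matrices and to Bradley–Terry ratings.

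These results concern exact comparisons. For the basis that preserves row, column and co-cluster means, we also show that Bregman's algorithm and iterative scaling can need exponentially many iterations to reach a fixed accuracy. For the other five bases, polynomially many greedy projections suffice under squared Euclidean distance and I-divergence, for data in a fixed positive range.

**Keywords:** co-clustering, missing values, Bregman divergences, matrix scaling, PosSLP

## 1. Introduction

Many data matrices are incomplete. A user rates only a few movies, and a gene is measured under only some conditions. Co-clustering is attractive for such data because a few statistics of the known entries determine an approximation of the whole matrix.

In the framework of Banerjee, Dhillon, Ghosh, Merugu and Modha (2007), one chooses a Bregman divergence and one of six *bases* of statistics. Each co-clustering then yields an MBI approximation that preserves these statistics. Finding the best co-clustering is NP-hard, but computing the approximation for a given co-clustering is a convex problem.

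Banerjee et al. give closed forms for this problem in three cases: block averages, squared Euclidean distance and I-divergence. They handle a missing entry by giving it weight zero, and count it among their contributions that doing so keeps the analysis and the algorithms simple. We ask how much of this simplicity any algorithm can keep.

### 1.1 A Motivating Example

Take I-divergence, preserve the row and column means, and let

$$
\mathbf Z=\begin{pmatrix} ?&2&1\\ 1&?&1\\ 1&1&?\end{pmatrix}.
$$

The known entries form a cycle of length six. The only changes that preserve the means subtract and add some $x$ alternately around it. Entropy is largest when $(2-x)(1-x)^2=(1+x)^3$, that is, when $2x^3-x^2+8x-1=0$. This cubic has no rational root. So the rational formula in Table 1 of Banerjee et al. (2007), which is correct for complete matrices with uniform weights, does not give the MBI solution here.

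Losing a formula does not by itself make a problem hard. We show that larger patterns of missing entries can carry out any prescribed sequence of additions, subtractions and multiplications. The known entries are still all equal to 1, apart from a single 2.

### 1.2 Key Contributions

Throughout, the generator $\phi$ is of Legendre type and four times continuously differentiable. The known entries have equal weights, and the co-clustering is part of the input.

- We classify the problem of comparing two entries of the MBI solution. It takes polynomial time if $\phi$ is quadratic or the basis is $\mathcal C_2$. In every other case it is PosSLP-hard (Theorem 2).
- For I-divergence and the bases $\mathcal C_1,\mathcal C_3,\mathcal C_4,\mathcal C_6$, we give a reduction in the other direction, so the lower bound is tight (Theorem 3).
- For basis $\mathcal C_1$ and non-quadratic $\phi$, we show that executing one row update of the co-clustering algorithm exactly is PosSLP-hard (Theorem 4).
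- For basis $\mathcal C_5$, which Banerjee et al. use to predict ratings, we prove an unconditional lower bound. Projection methods can need exponentially many iterations, in the number of known entries, to reach a fixed accuracy (Theorem 5).

### 1.3 Outline of the Paper and Notation

Section 2 defines the problems. Section 3 treats the special case of row and column sums and contains the main construction. Section 4 applies it to the six bases, and Section 5 studies iterative algorithms. Related work and open questions follow in Sections 6 and 7.

For a vector $x$, we write $\|x\|$ for the maximum norm and $x^2$ for the entrywise square. Constants in $O(\cdot)$ may depend on $\phi$ and on the data values, but not on the size of an instance. Running times refer to Turing machines, and hardness refers to polynomial-time many-one reductions.

## 2. Preliminaries

### 2.1 The MBI Problem with Missing Values

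Let $\phi$ be a convex function of Legendre type on an interval, four times continuously differentiable in the interior. Its Bregman divergence is
$$d_\phi(z,y)=\phi(z)-\phi(y)-\phi'(y)(z-y).$$
Let $\mathcal K$ be the set of known positions of $\mathbf Z$, and let $K=|\mathcal K|$. The known entries $z_e$ are rational points in the interior of the domain. We write $D(\mathbf Z,\mathbf Z')=\sum_{e\in\mathcal K}d_\phi(z_e,z'_e)$.

Given $k$ row clusters and $l$ column clusters, each basis specifies up to three partitions of $\mathcal K$.

| Basis | Known entries are partitioned by |
|---|---|
| $\mathcal C_1$ | row cluster; column cluster |
| $\mathcal C_2$ | co-cluster |
| $\mathcal C_3$ | co-cluster; row |
| $\mathcal C_4$ | co-cluster; column |
| $\mathcal C_5$ | co-cluster; row; column |
| $\mathcal C_6$ | (row, column cluster); (row cluster, column) |

**Definition 1** The *MBI solution* $\hat{\mathbf Z}$ minimizes $\sum_{e\in\mathcal K}\phi(z'_e)$ among the matrices $\mathbf Z'$ that have the same sum as $\mathbf Z$ on every part of these partitions. The *comparison problem* asks whether $\hat z_e>\hat z_{e'}$, given $\mathbf Z$, a co-clustering and $e,e'\in\mathcal K$.

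The constraints fix the total sum, so this is the same as minimizing Bregman information. The solution is unique and interior. It is the only feasible matrix of the form

$$
\phi'(z'_e)=\text{constant}+\sum_{\text{parts }Q\ni e}\lambda_Q \qquad (e\in\mathcal K) \tag{1}
$$

(Banerjee et al., 2007, Theorem 4; the converse follows from convexity). For any $\mathbf Z'$ of the form (1), expanding the divergences and using the constraints gives

$$
D(\mathbf Z,\mathbf Z')=D(\mathbf Z,\hat{\mathbf Z})+D(\hat{\mathbf Z},\mathbf Z'). \tag{2}
$$

### 2.2 Straight-Line Programs

**Definition 2** A *straight-line program* with $G$ gates defines integers $a_0=1,a_1,\dots,a_G$, where each $a_j$ with $j\ge1$ is the sum, difference or product of two earlier ones. *PosSLP* is the problem of deciding whether $a_G>0$.

These integers can have exponentially many digits. Allender et al. (2009) introduced PosSLP and placed it in the counting hierarchy. They showed that polynomial time with a PosSLP oracle decides exactly the languages decidable in polynomial time with unit-cost rational arithmetic and comparisons. These include the comparison of sums of square roots. We know of no polynomial-time algorithm for PosSLP, and Bürgisser and Jindal (2024) give conditional evidence against one.

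By appending gates that compute $2a_G-1$, we may assume $a_G\neq0$.

## 3. Row and Column Sums: A Special Case

In this section only the row and column sums are preserved. We regard each known entry as an edge joining its row to its column. Fix rational interior points $z_0<z_1$ with $\phi'''(z_0)\ne0$. Since $\phi''\ge0$ everywhere, this forces $\phi''(z_0)>0$. By (1), the vertices have *potentials* $p$ such that

$$
\phi'(\hat z_{uv})=\phi'(z_0)+p_u-p_v
$$

for each known entry in row $u$ and column $v$.

**Theorem 1** *Fix $\phi,z_0,z_1$ as above and $\eta>0$. From a straight-line program, one can construct in polynomial time a matrix with known entries in $\{z_0,z_1\}$, and two of its columns $o,o'$, such that:*

*(a) the graph of known entries is connected, and some row is adjacent to both $o$ and $o'$;*

*(b) $p_o>p_{o'}$ if $a_G>0$, and $p_o<p_{o'}$ otherwise;*

*(c) all potentials are within $\eta$ of one another.*

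### 3.1 Intuition and Plan of Attack

The optimality conditions describe a network of identical nonlinear resistors. The second-order term of a resistor can square a small signal. The obstacle is that the square is far smaller than the signal, so even a slight linear leak would drown it. Moreover, every part of the network acts back on the parts that drive it.

We arrange the vertices in layers and join consecutive layers completely, using two kinds of links. They have the *same* linear term and *different* quadratic terms. To first order, all vertices of a layer then see the same input, so the linear signal cancels exactly from their differences. What remains is a signed sum of squares, and we choose the signs by choosing the links.

### 3.2 Programs as Repeated Squaring

**Lemma 1** *Given a program with $G$ gates and $N\ge16(G+1)^2$, one can construct matrices $B_0,\dots,B_G\in\{-1,0,1\}^{N\times N}$, in time polynomial in $N$, with the following property. If $y_0$ is the all-ones vector and $y_{j+1}=B_jy_j^2$, then a specified coordinate of $y_{G+1}$ is a positive multiple of $a_G$.*

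**Proof** Let $c_0=1/2$ and $c_{j+1}=4c_j^2$. We arrange that $y_{j+1}$ contains eight copies of each number $c_j(a_i\pm a_{i'})$ with $0\le i,i'\le j$, padded with zeros. For $j=0$ these numbers are 1 and 0, which $B_0$ can produce.

Suppose the claim holds for $j$. Each number $4c_j^2a_ia_{i'}$ is the difference of two coordinates of $y_{j+1}^2$. Since $a_0=1$, each $c_{j+1}a_i$ with $i\le j+1$ is a signed sum of at most four such coordinates. Each required coordinate of $y_{j+2}$ is therefore a signed sum of at most eight, and the copies let us take them distinct. Finally, $y_{G+1}$ contains $2c_Ga_G$. ∎

Put $W=2N$. Write $2B_i=B_i^++B_i^-$, where $B_i^\pm$ have entries $\pm1$, and define

$$
S_i=\begin{pmatrix}B_i^+&B_i^-\\-B_i^+&-B_i^-\end{pmatrix},\qquad
Y_0=\begin{pmatrix}y_0\\-y_0\end{pmatrix},\qquad
Y_{i+1}=\frac1W S_iY_i^2 .
$$

Each $S_i$ has entries $\pm1$ and zero column sums. By induction,

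$$
\|Y_i\|\le1,\qquad Y_i=N^{1-2^i}\begin{pmatrix}y_i\\-y_i\end{pmatrix}. \tag{3}
$$

### 3.3 The Network

We take $N$ larger than a constant that depends on $\phi,z_0,z_1$ and $\eta$. Let $P=G+W+1$ and $T=P+G+2$, so that $T$ is odd.

The network has layers $V_0,\dots,V_{T+1}$ of $W$ vertices each. Even layers consist of rows and odd layers of columns. Every $u\in V_j$ is joined to every $w\in V_{j+1}$ by a *link* with a sign $\sigma^j_{wu}$:

- a link of sign $+1$ is a single edge;
- a link of sign $-1$ consists of three paths of length three, each with two new internal vertices.

The graph is simple and bipartite, so it is the pattern of known entries of a matrix. The signs are

$$
\sigma^j_{wu}=\begin{cases}
+1 & j=0\text{ or }j=T,\\
(Y_0)_w & 1\le j\le P,\\
(S_{j-P-1})_{wu} & P+1\le j\le T-1.
\end{cases}
$$

One edge $(u^*,w^*)$ between $V_0$ and $V_1$ has the value $z_1$. Every other edge has the value $z_0$.

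**Lemma 2** *Every edge satisfies $|\hat z_e-z_0|=O(W^{-1/2})$.*

**Proof** The total sum is fixed, so $\hat{\mathbf Z}$ minimizes $\sum_ed_\phi(z'_e,z_0)$. Between $V_0$ and $V_1$ there are $W-1$ edge-disjoint paths of length three from $u^*$ to $w^*$. Lower the exceptional entry to $z_0$, and add $\delta,-\delta,\delta$ along each path, where $\delta=(z_1-z_0)/(W-1)$. This matrix is feasible and has cost $O(1/W)$.

Hence $d_\phi(\hat z_e,z_0)=O(1/W)$ for every $e$. The claim follows because $d_\phi(\cdot,z_0)$ is convex and has positive second derivative at its minimizer $z_0$. ∎

Call $\phi''(z_0)(\hat z_{uv}-z_0)$ the *current* from row $u$ to column $v$. The constraints say that current is conserved at every vertex other than $u^*$ and $w^*$. Let

$$
\alpha=-\frac{\phi'''(z_0)}{2\phi''(z_0)^2}\ne0,\qquad \alpha_j=(-1)^j\alpha .
$$

**Lemma 3** *The current through the link from $u\in V_j$ to $w\in V_{j+1}$ is*

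$$
t+\beta_{uw}t^2+O(|t|^3),\qquad\text{where } t=p_u-p_w,\quad \beta_{uw}=\alpha_j\,\frac{5+4\sigma^j_{wu}}9 .
$$

**Proof** All currents are small by Lemma 2. By Taylor's theorem, a current $i$ from a row to a column gives the potential drop $i-\alpha i^2+O(|i|^3)$. From a column to a row, the drop is $i+\alpha i^2+O(|i|^3)$. Inverting gives the claim for a single edge.

The three edges of a path carry a common current $i$ and alternate in direction, so $t=3i-\alpha_ji^2+O(|i|^3)$. Thus $i=t/3+\alpha_jt^2/27+O(|t|^3)$. The three paths together carry $t+\alpha_jt^2/9+O(|t|^3)$. ∎

### 3.4 Passing from One Layer to the Next

Let $x^j$ be the vector of potentials on $V_j$ minus their mean, and let $r_j^2=\frac1W\sum_u(x^j_u)^2$. For $u\in V_j$ and $w\in V_{j+1}$, put $t_{uw}=p_u-p_w$. Let $\varepsilon_j$ be the largest $|t_{uw}|$ between these two layers.

**Lemma 4** *We have $\varepsilon_j\le2\|x^j\|$ for $1\le j\le T$. For $1\le j\le T-1$, with $\kappa_j=2\alpha_j/9$,*

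$$
x^{j+1}=\frac{\kappa_j}{W}\,\sigma^j(x^j)^2+O\big(\|x^j\|\,r_j^2\big) \tag{4}
$$

*in the maximum norm.*

**Proof** Let $\mu_j$ be the mean potential of $V_j$ minus that of $V_{j+1}$, and let $q_j=\max_w\frac1W\sum_ut_{uw}^2$. Then

$$
t_{uw}=x^j_u+\mu_j-x^{j+1}_w,\qquad q_j\le\varepsilon_j^2=O(1/W).
$$

For $j\ge1$, current is conserved at all vertices beyond $V_j$, so the total current from $V_j$ to $V_{j+1}$ is zero. Averaging Lemma 3 over these links gives $\mu_j=O(q_j)$.

For $1\le j<T$, conservation at $w\in V_{j+1}$, divided by $W$, reads

$$
\mu_j-x^{j+1}_w+\frac1W\sum_u\beta_{uw}t_{uw}^2+O(\varepsilon_jq_j)
=x^{j+1}_w+\mu_{j+1}+O(\varepsilon_{j+1}^2).
$$

Subtracting the average of this equation over $w$ gives

$$
2x^{j+1}_w=\frac1W\sum_u\beta_{uw}t_{uw}^2-\frac1{W^2}\sum_{u,w'}\beta_{uw'}t_{uw'}^2+O(\varepsilon_jq_j+\varepsilon_{j+1}^2). \tag{5}
$$

For $j=T$, the same equation holds with $x^{T+1}_w$ on the left and $\varepsilon_{T+1}=0$.

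We now use downward induction on $j$. Suppose $\varepsilon_{j+1}\le2\|x^{j+1}\|$, which is true for $j=T$. By (5),
$$\|x^{j+1}\|=O(q_j)+O(W^{-1/2})\|x^{j+1}\|,$$
so $\|x^{j+1}\|=O(q_j)$. Hence $t_{uw}=x^j_u+O(q_j)$, and therefore

$$
\varepsilon_j\le\|x^j\|+O(\varepsilon_j^2),\qquad \sqrt{q_j}\le r_j+O(q_j).
$$

For large $W$, these give $\varepsilon_j\le2\|x^j\|$ and $q_j\le4r_j^2$. This completes the induction, with constants independent of $j$.

It follows that $t_{uw}^2=(x^j_u)^2+O(\varepsilon_jq_j)$ and $\varepsilon_{j+1}^2=O(q_j^2)=O(\varepsilon_jq_j)$. Substitute these into (5). For $1\le j<T$ the columns of $\sigma^j$ sum to zero, so
$$\beta_{uw}-\frac1W\sum_{w'}\beta_{uw'}=\frac49\alpha_j\sigma^j_{wu}.$$
Since $\varepsilon_jq_j=O(\|x^j\|r_j^2)$, we obtain (4). ∎

### 3.5 Proof of Theorem 1

*The signal is nonzero.* Suppose $x^1=0$. Then $\varepsilon_1=0$, so no link from $V_1$ to $V_2$ carries current. Also, every vertex of $V_1$ receives the same current from $V_0$. This is impossible, since the net current is nonzero at $w^*$ and zero at the other vertices of $V_1$.

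*The first $P$ steps make it small.* For $1\le j\le P$, equation (4) becomes

$$
x^{j+1}=\kappa_jr_j^2\big(Y_0+O(\|x^j\|)\big).
$$

Since $\|x^j\|=O(W^{-1/2})$, induction shows that none of these vectors is zero.

By (4), there is a constant $C\ge1$ with $C\|x^{j+1}\|\le(C\|x^j\|)^2$ for $1\le j<T$. For large $W$ we have $C\|x^1\|\le1/2$. Hence $\|x^P\|\le\delta$, where $\delta=2^{-2^{P-1}}$, and

$$
x^{P+1}=s_0(Y_0+e_0),\qquad s_0\ne0,\quad |s_0|=O(\delta),\quad\|e_0\|=O(\delta).
$$

*The remaining steps run the program.* Put $s_{i+1}=\kappa_{P+1+i}s_i^2$, and define $e_i$ by $x^{P+1+i}=s_i(Y_i+e_i)$. The numbers $|s_i|$ are positive and decreasing. As long as $\|e_i\|\le1$, equations (3) and (4) give

$$
\|e_{i+1}\|\le\|(Y_i+e_i)^2-Y_i^2\|+O(|s_i|)\le3\|e_i\|+O(\delta).
$$

Since $\delta=2^{-2^{G+W}}$, for large $W$ the condition $\|e_i\|\le1$ holds throughout, and

$$
\|e_{G+1}\|=O(3^G\delta)<N^{-2^{G+1}}.
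$$

By Lemma 1 and (3), two specified coordinates of $Y_{G+1}$ equal $y$ and $-y$, where $y$ has the sign of $a_G$. Since $y_{G+1}$ is an integer vector, $|y|\ge N^{-2^{G+1}}$. Let $o,o'$ be the corresponding columns in $V_T$. Then $p_o-p_{o'}$ has the sign of $s_{G+1}a_G$.

Because $T-1$ is even, $s_{G+1}$ has the sign of $\alpha$. Exchanging $o$ and $o'$ when $\alpha<0$ proves (b).

Part (a) holds by construction, using any row of $V_{T+1}$. For (c), the norms $\|x^j\|$ at least halve at each step, so $\sum_j\varepsilon_j=O(W^{-1/2})$. By Lemma 2, each internal vertex of a link has potential within $O(W^{-1/2})$ of an endpoint. Finally, the network has $O(TW^2)$ edges and can be written down in polynomial time. ∎

## 4. The Six Bases: Classification and Consequences

### 4.1 Comparing Two Entries

**Theorem 2** *Let $\phi$ be as in Section 2.1. With missing values, the comparison problem is solvable in polynomial time if $\phi$ is quadratic or the basis is $\mathcal C_2$. In every other case it is PosSLP-hard, even when the known entries take two fixed values. For $\mathcal C_5$ and $\mathcal C_6$, this holds already with $k=l=1$.*

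**Proof** For $\mathcal C_2$, the solution replaces each known entry by the mean of the known entries in its co-cluster. For quadratic $\phi$, the solution is an orthogonal projection, which Gaussian elimination computes exactly.

If $\phi$ is not quadratic, then $\phi'''$ is nonzero at some rational interior point, so Theorem 1 applies. The following co-clusterings make the constraints exactly the row and column sums:

- for $\mathcal C_1$, all clusters are singletons;
- for $\mathcal C_3$, there is one row cluster and the column clusters are singletons;
- for $\mathcal C_4$, the roles of rows and columns are reversed;
- for $\mathcal C_5$ and $\mathcal C_6$, there is one co-cluster.

If row $u$ is adjacent to $o$ and $o'$, then $\hat z_{uo'}>\hat z_{uo}$ exactly when $p_o>p_{o'}$. ∎

For the maximum entropy principle, this lower bound cannot be raised on four of the bases.

**Theorem 3** *For I-divergence, positive rational known entries, and each of $\mathcal C_1,\mathcal C_3,\mathcal C_4,\mathcal C_6$, the comparison problem is polynomial-time equivalent to PosSLP.*

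The reduction to PosSLP is given in Appendix A. Two familiar problems inherit the lower bound.

**Example 1 (I-Divergence and Sinkhorn Limits)** Take $z_0=1$ and $z_1=2$. Add rows with a single known entry, equal to 1, until columns $o$ and $o'$ have equal sums. The constraints fix the new entries, so the old ones are unaffected.

Let $R_u$ and $C_v$ be the row and column sums. In the 0/1 pattern of known entries, replace row $u$ by $R_u$ copies and column $v$ by $C_v$ copies. The numbers $\hat z_{uv}/(R_uC_v)$ form a doubly stochastic diagonal scaling of this square matrix, which is its Sinkhorn limit. Hence *comparing two entries of the Sinkhorn limit of a 0/1 matrix is PosSLP-hard*.

**Example 2 (Logistic Loss and Bradley–Terry Ratings)** Take $\phi(z)=z\log z+(1-z)\log(1-z)$, $z_0=1/3$ and $z_1=2/3$. Read $z_{uv}$ as the fraction of three games that player $u$ won against player $v$. The optimality conditions are the Bradley–Terry likelihood equations, with rating $p_u+\phi'(z_0)$ for a row and $p_v$ for a column. Hence *deciding which of two players has the higher maximum likelihood rating is PosSLP-hard*.

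### 4.2 Updating Row Clusters

The co-clustering algorithm turns such comparisons into discrete decisions. Its row update keeps the additive terms in (1) fixed and moves each row to the cluster that gives it the least error. We use basis $\mathcal C_1$. On a connected instance, its multipliers are unique up to a shift that does not affect the update.

**Theorem 4** *For non-quadratic $\phi$ and basis $\mathcal C_1$ with missing values, it is PosSLP-hard to decide whether the row update assigns a given row to a given cluster. On the hard instances, the best cluster for that row is unique.*

**Proof** Start from Theorem 1 with small $\eta$ and singleton clusters. Add a cluster $g$ of two new rows. Each has one known entry, in column $o$, and the two values are $z_0$ and $z_1$. Add a cluster $g'$ in the same way for column $o'$.

The constraints for $g$ and $g'$ fix the new contributions to the column sums. So the old entries of $\hat{\mathbf Z}$ do not change, and all four new ones equal $\bar z=(z_0+z_1)/2$. Thus $p_g=p_o+\Delta$ and $p_{g'}=p_{o'}+\Delta$, where $\Delta=\phi'(\bar z)-\phi'(z_0)$.

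Consider the row of $g$ whose entry is $z_1$. In cluster $g''$, its reconstructed value would be
$$(\phi')^{-1}\big(\phi'(z_0)+p_{g''}-p_o\big).$$
This is close to $z_0$ for every old cluster, equal to $\bar z$ for $g$, and close to $\bar z$ for $g'$. All these values are below $z_1$, where $d_\phi(z_1,\cdot)$ is strictly decreasing. The row therefore stays in $g$ if $p_o>p_{o'}$, and moves to $g'$ otherwise. ∎

## 5. Iterative Algorithms

The differences in Section 3 are doubly exponentially small, so they do not obstruct numerical approximation. Basis $\mathcal C_5$ has a second obstacle, which appears at constant accuracy.

### 5.1 Cycles as Linear Equations

Number the clusters from 0. Let $R=(k-1)(l-1)$ be the number of pairs $(g,h)$ with $g,h\ge1$. For co-cluster multipliers $\lambda_{gh}$, define $c\in\mathbb R^R$ by
$$c_{gh}=\lambda_{gh}-\lambda_{g0}-\lambda_{0h}+\lambda_{00}.$$

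**Lemma 5** *Let $A$ be an $s\times R$ integer matrix whose rows have $\ell_1$-norm at most $L$. There are a pattern of $s$ disjoint cycles of length $4L$, with alternating edge signs $\tau_e$, and a $k\times l$ co-clustering, such that for basis $\mathcal C_5$:*

*(a) $\mathbf Z'$ satisfies the constraints if and only if $z'_e=z_e+\tau_ex_i$ on each cycle $i$, for some $x$ with $A^{\mathsf T}x=0$;*

*(b) if $\mathbf Z'$ has the form (1), then $\sum_{e\in\text{cycle }i}\tau_e\phi'(z'_e)=(Ac)_i$.*

**Proof** Cut cycle $i$ into $L$ segments of four edges, and allot $|A_{i,(g,h)}|$ segments to each pair $(g,h)$. In each allotted segment, mark whichever of the first two edges has the sign of $A_{i,(g,h)}$. Put its row in cluster $g$ and its column in cluster $h$. Put all other vertices in cluster 0.

At least two edges separate consecutive marked edges. So only marked edges have both ends in nonzero clusters.

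The row and column constraints force changes of the form $\tau_ex_i$. The constraint for a co-cluster with $g,h\ge1$ is then $(A^{\mathsf T}x)_{gh}=0$. The other co-cluster constraints follow from these and from the row and column sums. This proves (a).

For (b), terms that depend only on the row or only on the column cancel around a cycle. Up to such terms, $\lambda_{gh}$ equals $c_{gh}$ for $g,h\ge1$ and is zero otherwise. ∎

**Example 3 (Squared Euclidean Distance)** Given $b\in\mathbb Q^s$, put $z_e=\tau_eb_i$ on cycle $i$. The MBI problem minimizes $4L\sum_i(b_i+x_i)^2$ subject to $A^{\mathsf T}x=0$. So $b+x$ is the orthogonal projection of $b$ onto the range of $A$. For bounded $L$, this reduces the least squares fit for any such $A$ to one MBI problem, in linear time and with the same relative Euclidean error.

### 5.2 An Exponential Lower Bound

**Definition 3** A *projection method* produces matrices $\mathbf Z^t$ of the form (1). It starts with zero multipliers, at a constant matrix whose value lies in a fixed compact subset of the interior of the domain. An iteration must not increase $D(\mathbf Z,\mathbf Z^t)$. It may change any multipliers, each by no more in absolute value than an exact Bregman projection onto its own constraint would.

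This covers Bregman's algorithm with any order of the constraints. It also covers iterative scaling for the 0/1 constraint matrix with normalizer 3. That update is the average, in the multipliers, of the projections onto the three partitions, and $D(\mathbf Z,\cdot)$ is convex in the multipliers. These are the two methods of Banerjee et al. (2007, Section 5.5).

We need one estimate. As a function of $\phi'(y)$, the divergence $d_\phi(z,y)$ is convex and vanishes only at $\phi'(z)$. So for every $\eta>0$ there is a constant $C_\eta$ such that

$$
|\phi'(y)-\phi'(z)|\le\eta+C_\eta\,d_\phi(z,y) \tag{6}
$$

for all interior $y$, and all $z$ in a fixed compact subset of the interior.

**Theorem 5** *Fix $\phi$, which may be quadratic, and rational interior points $z_0<z_1$. There are $\epsilon_0,\gamma>0$ with the following property. For all $k,l\ge2$ and $L\ge5$, some instance for basis $\mathcal C_5$ has $K\le12RL$ known entries, all in $\{z_0,z_1\}$, and forces every projection method to take at least*

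$$
\gamma\,(L-1)^{R-1}/R
$$

*iterations to reach $\frac1KD(\hat{\mathbf Z},\mathbf Z^t)\le\epsilon_0$.*

For $L=5$, the bound is $2^{\Omega(K)}$. For $k=l=5$, as in the rating prediction experiment of Banerjee et al., it is $\Omega(K^{15})$.

**Proof** Let $M=L-1\ge4$ and $\Delta=\phi'(z_1)-\phi'(z_0)$. Index the coordinates of $c$ by $1,\dots,R$, and consider the equations

$$
(\mathrm E_0)\quad c_1=2L\Delta,\qquad\qquad(\mathrm E_j)\quad c_{j+1}-Mc_j=0\quad(1\le j<R).
$$

Apply Lemma 5 to their left sides, repeating $(\mathrm E_j)$ exactly $\lceil R/2^j\rceil$ times. This uses at most $3R$ cycles. Give the value $z_1$ to the positive edges of the cycles for $(\mathrm E_0)$, and $z_0$ to all other edges.

The alternating sum of $\phi'(z_e)$ around each cycle is the right side of its equation. Take the solution of the equations as the multipliers of the co-clusters with $g,h\ge1$, and zero for the others. After these are subtracted, $\phi'(z_e)$ has alternating sum zero on every cycle, so it is a row term plus a column term. Thus $\mathbf Z$ has the form (1), and $\hat{\mathbf Z}=\mathbf Z$.

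Suppose $D(\mathbf Z,\mathbf Z^t)\le\epsilon_0K$. By (6), if $\epsilon_0$ is small enough,

$$
\sum_e|\phi'(z^t_e)-\phi'(z_e)|\le\Delta K/24\le\Delta RL/2 .
$$

Let $\rho_j$ be the residual of $(\mathrm E_j)$ at the current $c$. Summing Lemma 5(b) over the copies of this equation gives $|\rho_j|\le2^{j-1}\Delta L$. Therefore

$$
\frac{c_R}{M^{R-1}}=2L\Delta+\sum_{j=0}^{R-1}\frac{\rho_j}{M^j}\ge L\Delta .
$$

On the other hand, $D(\mathbf Z,\mathbf Z^t)=O(K)$ at all times, and an exact projection does not increase it. By (6), every $|\phi'(z_e^t)|$ is $O(K)$ both before and after such a projection. So an iteration changes each multiplier, and hence $c_R$, by $O(K)=O(RL)$. Since $c_R$ starts at zero, the bound follows. ∎

For the two standard divergences, no other basis behaves in this way.

**Proposition 1** *Consider squared Euclidean distance or I-divergence, any basis other than $\mathcal C_5$, and data in a fixed compact subinterval of $(0,\infty)$. Start as in Definition 3, and always project onto the most violated sum constraint. Then $\frac1KD(\hat{\mathbf Z},\mathbf Z^t)\le\epsilon$ after $O(K^6/\epsilon^2)$ steps.*

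The proof is a standard potential argument and is given in Appendix B.

## 6. Related Work

Earlier complexity results for co-clustering concern the search for a partition. Anagnostopoulos et al. (2012) prove NP-hardness and give constant-factor approximations. Jegelka et al. (2008) extend the approximations to Bregman divergences of bounded curvature. Gillis and Glineur (2011) show that low-rank approximation with missing data is NP-hard. These problems are nonconvex, whereas ours has a fixed partition and is strictly convex.

For I-divergence, the problem of Section 3 is matrix scaling; see Idel (2016) for a survey. It can be approximated in time polynomial in the number of digits required (Kalantari and Khachiyan, 1996; Cohen et al., 2017). Its exact solution has been studied algebraically. Coons and Sullivant (2021) characterize the patterns for which it is a rational function of the data, and Rowland and Wu (2024) study the polynomial equations satisfied by Sinkhorn limits. We are not aware of an earlier PosSLP-hardness result for matrix scaling. The interpretation of such optimality conditions as a nonlinear electrical network is classical (Duffin, 1947).

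PosSLP-hardness is known for semidefinite feasibility (Tarasov and Vyalyi, 2008) and for recursive Markov chains (Etessami and Yannakakis, 2009). Those problems let the reduction write down quadratic relations directly. Here it can choose only a graph. The idea of doing arithmetic on very small numbers through a second-order Taylor term is used by Miltzow and Schmiermann (2021) for continuous constraint satisfaction. The new ingredient here is the layered network, which isolates the scales using identical passive elements. Our reduction to PosSLP follows the strategy of Allender et al. (2009) and Etessami et al. (2017), combining Newton's method with a separation bound.

Section 5 is in the spirit of the universality theorems of De Loera and Onn (2006) for three-way transportation problems and of Kyng and Zhang (2017) for structured linear systems. Franks and Reichenbach (2021) show that scaling a three-way array to exponentially small error can require exponentially large multipliers. Theorem 5 gives this effect for the constraints of $\mathcal C_5$, at constant error and for every generator considered here. Proposition 1 adapts the usual analysis of greedy scaling (see Altschuler et al., 2017).

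## 7. Discussion

Missing values affect the three closed form cases of Bregman co-clustering differently:

- Block averages keep their closed form for every divergence.
- Squared Euclidean distance remains solvable in polynomial time. With basis $\mathcal C_5$, however, it contains least squares for every integer matrix whose rows have bounded $\ell_1$-norm.
- I-divergence loses its special status. Outside block averages, exact comparison is PosSLP-hard, as it is for every other smooth non-quadratic generator.

Theorems 2 and 4 rule out exact polynomial-time algorithms only if PosSLP has none. Theorem 5 is unconditional, but applies only to projection methods.

Two questions remain open. We do not know whether comparison for I-divergence and $\mathcal C_5$ reduces to PosSLP, since the bound on the potentials in Appendix A uses the graph structure. We also do not know whether hardness persists for complete, uniformly weighted matrices under a divergence such as Itakura–Saito distance.

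## Appendix A. Reduction to PosSLP

**Proof of Theorem 3** Hardness is part of Theorem 2. For the converse, note that each of the four bases consists of two partitions. Form a bipartite multigraph whose $\nu$ vertices are the nonempty parts and whose edges are the known entries.

The MBI solution for I-divergence scales with the data, so we may assume the entries are positive integers with total $S$. By (1), $\hat z_e=\exp(p_u-p_v)$ for an edge with left end $u$ and right end $v$. Fix $p=0$ at one root in each component. Below, "poly" denotes a polynomial in the input length.

*Bounding the potentials.* Split a component at a threshold between two consecutive distinct values of $p$. Suppose every crossing edge has its right end above the threshold. Subtract the constraints at the upper left vertices from those at the upper right vertices. This shows that $\hat{\mathbf Z}$ and $\mathbf Z$ have the same sum on the crossing edges, which is impossible because $\hat z_e<1\le z_e$ on each.

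So some crossing edge has its left end above the threshold. Since $\hat z_e\le S$, the gap is at most $\ln S$. Hence $\|p\|\le\nu\ln S$.

*Finding a starting point.* The potentials minimize
$$\sum_e\big[\exp(p_u-p_v)-z_e(p_u-p_v)\big].$$
The Hessian is a weighted Laplacian with the roots deleted. On the box $\|p\|\le\nu\lceil\log_2S\rceil+1$, its eigenvalues lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The ellipsoid method (Grötschel et al., 1988) therefore finds $p$ to any accuracy $2^{-\mathrm{poly}}$ in polynomial time.

*Newton's method.* Put $\xi_u=e^{p_u}$ on the left and $\xi_v=e^{-p_v}$ on the right. The constraints at the non-root vertices form a square quadratic system with a unique positive solution. At that solution, the Jacobian is the Hessian above, multiplied by diagonal matrices with entries $\pm1$ and $\pm1/\xi$. Its inverse thus has norm at most $2^{\mathrm{poly}}$.

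Consequently there is $\Lambda=2^{\mathrm{poly}}$ such that a Newton step turns an error $\epsilon\le1/\Lambda$ into an error at most $\Lambda\epsilon^2$. Starting from a rational point with error at most $1/(2\Lambda)$, the error after $i$ steps is at most $2^{-2^i}$.

*Separation from zero.* Consider a formula with one free variable, at most $\nu$ existentially quantified variables, and quadratic polynomials with $\tau$-bit integer coefficients. It has a quantifier-free equivalent whose polynomials have integer coefficients of $\tau2^{O(\nu)}$ bits (Basu et al., 2006, Theorem 14.16).

The number $t=\hat z_e-\hat z_{e'}$ is the only real satisfying one such formula, so it is a root of one of the nonzero polynomials obtained. By Cauchy's root bound, either $t=0$ or $|t|\ge\delta$, where $\delta=2^{-2^{\mathrm{poly}}}$.

Polynomially many Newton steps give $t'$ with $|t'-t|<\delta/2$. Then $t>0$ exactly when $t'-\delta/2>0$. Compute $\delta$ by repeated squaring. Solve each Newton system by Cramer's rule with division-free determinants (Berkowitz, 1984), keeping numerators and denominators separate. This gives a straight-line program of polynomial length for integers $a,b$ with $t'-\delta/2=a/b$. The PosSLP instance asks whether $ab>0$. ∎

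## Appendix B. Convergence for the Other Bases

**Proof of Proposition 1** Let $\theta_e=\phi'(z^t_e)-\phi'(\hat z_e)$. Both $D(\mathbf Z,\mathbf Z^t)$ and $D(\mathbf Z,\hat{\mathbf Z})$ are $O(K)$, so (6) gives $\sum_e|\theta_e|=O(K)$.

By (1), $\theta_e=\sum_{Q\ni e}\lambda_Q$ for some multipliers. We can choose each of them to be $O(K)$. This is immediate for $\mathcal C_2$. For the other four bases, set one multiplier to zero in each component of the multigraph of Appendix A, and take alternating sums along paths.

There are at most $2K$ constraints. Let $\omega$ be the largest violation among them. By (2) and convexity in the multipliers,

$$
D(\hat{\mathbf Z},\mathbf Z^t)=D(\mathbf Z,\mathbf Z^t)-D(\mathbf Z,\hat{\mathbf Z})\le\sum_e(z_e^t-z_e)\theta_e=O(K^2\omega).
$$

If the left side exceeds $\epsilon K$, then $\omega=\Omega(\epsilon/K)$. The next projection then moves some entry by $\Omega(\epsilon/K^2)$.

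All entries of the iterates are $O(K)$, so $\phi''=\Omega(1/K)$ between them. The projection lowers $D(\mathbf Z,\cdot)$ by $D(\mathbf Z^{t+1},\mathbf Z^t)=\Omega(\epsilon^2/K^5)$. The initial value is $O(K)$, which gives the bound. ∎
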